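# Adaptive estimation of convolutions in every $\mathbb L_q$ norm: minimax exponents over Besov balls

Claude

*Autonomous unpublished manuscript*

**Abstract** We estimate the $m$-fold convolution of a compactly supported density $f$ from observations that are direct or blurred by a known ordinary smooth noise. The observations are assumed to have a bounded density, and $f$ lies in a Besov ball $B^s_{p,r}$ with $p\ge2$ or $s\ge1/p$. For every $\mathbb L_q$ loss, $1\le q\le\infty$, we obtain a rate whose exponent is the minimum of five explicit terms. A plug-in estimator attains it for all $q\le2$, and a corrected version for all $q\ge2$, up to a logarithmic factor and without knowledge of $s,p,r$. The logarithm disappears in the interior of the parametric zone. For large enough balls, and under a regularity condition on the noise that covers the Laplace and gamma laws, lower bounds show that the exponent is optimal. Under the mean integrated squared error it is strictly larger than the exponent of Chesneau and Navarro.

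**Keywords** Convolutions estimation · Deconvolution · $\mathbb L_q$-risk · Besov balls · Adaptive estimation · Minimax rates.

**Mathematics Subject Classification** 62G07, 62G20.

## 1 Problem statement

Let $f$ be an unknown density supported in a known interval $[-T,T]$, and fix an integer $m\ge2$. The target is
$$g=f^{\star m}=\underbrace{f\star\dots\star f}_{m}.$$
The data $Z_1,\dots,Z_n$ are i.i.d. with density $f$, or with density $f\star h$ for a known $h$ whose Fourier transform decays like $|t|^{-\delta}$. In the first case we put $\delta=0$. After a change of scale, we assume that $mT<1/2$.

For direct observations, root-$n$ results in various norms were obtained by Frees (1994), Saavedra and Cao (2000), Schick and Wefelmeyer (2004, 2007) and Giné and Mason (2007). Chesneau and Navarro (n.d., Theorem 3) treat both models by convolving a wavelet thresholding estimator of $f$. They bound its Mean Integrated Squared Error (MISE) over Besov balls by
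$$C(\ln n/n)^{2s/(2s+2\delta+1)},\tag{1}$$
which is the rate for $f$ itself. Faster MISE bounds, including $1/n$ under smoothness conditions, were proved with Fourier estimators by Chesneau *et al.* (2013) for direct data and by Chesneau *et al.* (2015) for noisy data. To our knowledge, the minimax rate under a general $\mathbb L_q$ loss has not been determined.

We determine it up to logarithmic factors for all $q\in[1,\infty]$ and all $m\ge2$, on a range of Besov parameters containing that of (1). There are five regimes. One of them occurs only for $q>2$ and is related to the estimation of quadratic functionals. Because of it, the exponent can depend on $q$ even over Hölder balls, which does not happen for $m=1$.

Section 2 presents the two tools behind the upper bounds. Section 3 defines the estimators and states the main theorem. Sections 4 and 5 give upper and lower bounds in the density and deconvolution models. All proofs are in Section 6.

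## 2 Two general results

Put $\ell=\ln n$. We write $a\preceq b$ if $a\le\ell^cb$ for all large $n$, where $c$ depends at most on $m$. In this section $c$ is absolute.

Let $Q$ be an integer with $2\le Q\le e^{\ell^2}$. Equip the group $\mathbb G=Q^{-1}\mathbb Z/\mathbb Z$ with its uniform probability, and $\mathbb G^*=\mathbb Z/Q\mathbb Z$ with the counting measure. Let $H$ be the space of complex functions on $\mathbb G$, with the real inner product $\langle v,\phi\rangle=\operatorname{Re}\int v\bar\phi$. With $e_k(x)=e^{2\pi\mathrm ikx}$, set
$$\mathcal Fv(k)=\int_{\mathbb G}v\,\bar e_k,\qquad \|v\|_t=\|v\|_{\mathbb L_t(\mathbb G)},\qquad [v]_t=\|\mathcal Fv\|_{\mathbb L_t(\mathbb G^*)},\qquad v^*(x)=\overline{v(-x)}.$$

A *test system* $\Phi$ is a family of finite sets $\Phi_L\subset H$, indexed by the powers of two $L\in[1,2Q]$, with $\operatorname{Card}\Phi_L\le e^{L\ell^3}$. It defines the seminorm
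$$\|v\|_\Phi=\max_L\ \max_{\phi\in\Phi_L\setminus\{0\}}\frac{|\langle v,\phi\rangle|}{\sqrt L\,\|\phi\|_2}.$$

An unknown $x\in H$ is *accessible at level $\eta>0$ on an event $\Omega_0$* if $\|x\|_2\le\eta\sqrt n$ and, for all $\phi\in H$ and $L\ge1$, we have a statistic $E(\phi,L)$ such that
$$\mathbb P\Big(\Omega_0\cap\big\{|E(\phi,L)-\langle x,\phi\rangle|>\eta\sqrt L\|\phi\|_2\big\}\Big)\le3e^{-L}.\tag{2}$$

Theorem 1 provides an estimator that passes all the tests and inflates no $\mathbb L_t$ norm by more than a logarithmic factor. This is the source of adaptivity.

**Theorem 1** *Let $x$ be accessible at level $\eta$ on $\Omega_0$, and let $\Phi$ be a test system. There is an estimator $\hat x$, built from $\eta$, $\Phi$ and the statistics $E(\phi,L)$, which always satisfies $\|\hat x\|_2\preceq\eta\sqrt n$ and has the following property. On $\Omega_0$, outside an event of probability at most $e^{-\ell^3}$,*
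$$\|\hat x-x\|_\Phi\preceq\eta,\qquad \|\hat x\|_t\preceq\|x\|_t\quad\text{for all }t\in[1,\infty].$$
*There is also a Fourier version of the estimator, for which the same holds with $[\,\cdot\,]_t$ in place of $\|\cdot\|_t$.*

The proof chains scalar mean estimators, as in Bartl and Mendelson (2025). It then uses a duality argument in the spirit of the proofs of the dense model theorem by Gowers (2010) and Reingold *et al.* (2008).

Theorem 2 shows that a function which passes suitable tests obeys a Hausdorff–Young inequality with the exponent $4/t$ in place of $t/(t-1)$.

**Theorem 2** *There is a test system $\Psi$, depending only on $Q$, with $\operatorname{Card}\Psi_L\le(4Q)^{L+1}$, such that for all $v\in H$ and $t\in[1,2]$,*
$$[v]_\infty\le\sqrt2\,\|v\|_\Psi,\qquad [v]_{4/t}\preceq\|v\|_\Psi^{1-t/2}\|v\|_t^{t/2},\qquad \|v\|_{4/t}\preceq\|v\|_\Psi^{1-t/2}[v]_t^{t/2}.$$

The proof combines Maurey's empirical method (see Pisier 1981) with norming functionals, used as in the minimum distance method of Yatracos (1985).

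## 3 Estimators and rates of convergence

Let $\theta_k=\int f\bar e_k$ and $I_j=\{k\in\mathbb Z:2^{j-1}\le|k|<2^j\}$ for $j\ge1$. We identify $[-1/2,1/2)$ with the circle, on which $g$ has Fourier coefficients $\theta_k^m$. Outside this interval, $g$ and our estimators vanish.

We suppose that $Z_1,\dots,Z_n$ are i.i.d. We also suppose that there are known functions $\zeta_k$, a known $\delta\ge0$ and a possibly unknown constant $A$ such that, for all $j\ge1$, $k\in I_j$ and complex $(c_k)$,
$$\mathbb E\zeta_k(Z_1)=\theta_k,\qquad|\zeta_k|\le A2^{j\delta},\qquad\mathbb E\Big|\sum_{k\in I_j}c_k\zeta_k(Z_1)\Big|^2\le A^22^{2j\delta}\sum_{k\in I_j}|c_k|^2.\tag{3}$$
This replaces the conditions on empirical wavelet coefficients in Chesneau and Navarro (n.d.). It holds in both of their applications, under their hypotheses.

**One block of frequencies.** Let $j_0=\lfloor\sqrt\ell\rfloor$ and $j_1=\lfloor\ell^2\rfloor$. Fix $j_0<j\le j_1$ and put
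$$N=2^j,\qquad Q=2N,\qquad\sigma=N^\delta/\sqrt n.$$
Let $F=F_j\in H$ be the restriction of $\sum_{k\in I_j}\theta_ke_k$ to $\mathbb G$.

Given a function on $\mathbb G$ or $\mathbb G^*$, order the points by decreasing modulus, breaking ties in a fixed way. Its *rank set* of index $i$, $0\le i\le j+1$, consists of the points with rank in $[2^i,2^{i+1})$. Its *pieces* are its products with the indicators of its rank sets.

Take three disjoint subsamples of size $n'=\lfloor n/3\rfloor$. Lemma 1 in Section 6 supplies the statistics $E(\phi,L)$ and the absolute constant $c_0$ used in the following steps.

1. From the first subsample, let $\tilde F$ be the estimator of $F$ given by Theorem 1 with level $\ell\sigma$ and test system $\Psi$. Put $u=F-\tilde F$ and $w=u\star u$. The next two steps are performed conditionally on this subsample.

2. Let $\hat u$ be the estimator of $u$ given by Theorem 1 with level $\ell^{c_0}\sigma$. Here $\Phi_1$ consists of the translates of $V^*$ and $\mathrm iV^*$, where $V$ runs through the convolutions of $m-1$ pieces of $\tilde F$. The other $\Phi_L$ are empty.

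3. For each rank set $S$ of $\mathcal F\tilde F$, write $(\mathcal F\tilde F)^{m-2}\mathbf 1_S=a_S\,\mathcal F\chi_S$, where $a_S=\max_S|\mathcal F\tilde F|^{m-2}$. We take $0^0=1$, and $\chi_S=0$ if $a_S=0$. Let $\hat w$ be the estimator of $w$ given by the Fourier version of Theorem 1 with level $\ell^{c_0}\sigma^2$. Here $\Phi_L$ consists of all $\chi_S^*\star\psi$ with $\psi\in\Psi_L$, and $\Phi_1$ also contains the translates of all $\chi_S^*$ and $\mathrm i\chi_S^*$.

For large $n$ these families satisfy the cardinality bound required of a test system. Set $\tilde F_j=\tilde F$ and
$$\hat G_j=\tilde F^{\star m}+m\,\tilde F^{\star(m-1)}\star\hat u+\binom m2\tilde F^{\star(m-2)}\star\hat w .$$
Correcting a pilot estimator to second order is a classical device for integral functionals; see Bickel and Ritov (1988) and Birgé and Massart (1995).

**The estimators.** Let $Y_0=1$, $Y_k=n^{-1}\sum_i\zeta_k(Z_i)$ for $k\ne0$, and $\mathcal I_jv=\sum_{k\in I_j}\mathcal Fv(k)e_k$. On the circle, define
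$$\tilde f=\sum_{|k|<2^{j_0}}Y_ke_k+\sum_{j=j_0+1}^{j_1}\mathcal I_j\tilde F_j,\qquad\tilde g=\tilde f^{\star m},\qquad\hat g=\sum_{|k|<2^{j_0}}Y_k^me_k+\sum_{j=j_0+1}^{j_1}\mathcal I_j\hat G_j.$$
Taking real parts of $\tilde g$ and $\hat g$ can only reduce their errors.

**The rates.** Let $B^s_{p,r}(M)$, with $p,r\in[1,\infty]$, be the set of densities supported in $[-T,T]$ whose norm in the Besov space $B^s_{p,r}(\mathbb R)$ is at most $M$. We assume that
$$\{p\ge2\text{ and }s>0\}\quad\text{or}\quad\{1\le p<2\text{ and }s\ge1/p\}.\tag{4}$$
With $\alpha=1-1/\min(p,2)$, put
$$\gamma_1=\frac{ms}{2s+2\delta},\qquad\gamma_2=\frac{ms+(m-1)\alpha}{2s+2\delta+1},$$
$$\gamma_3=\frac{ms+(m-1)\alpha-1/2+1/q}{2s+2\delta+\alpha},\qquad\gamma_4=\frac{ms+m\alpha-1+1/q}{2s+2\delta+2\alpha-1},$$
and
$$\gamma_*=\min(1/2,\gamma_1,\gamma_2,\gamma_3,\gamma_4).$$
Condition (4) gives $s+\alpha>1/2$, so all numerators and denominators are positive.

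**Theorem 3** *Assume (4) and let $q\in[1,\infty]$. Let $\check g$ be $\tilde g$ if $q\le2$, or $\hat g$ if $q\ge2$. For all large $n$, uniformly over $f\in B^s_{p,r}(M)$ for which (3) holds,*
$$\mathbb E\|\check g-g\|_{\mathbb L_q}^2\le C(\ln n)^c\,n^{-2\gamma_*}.$$
*If $\min(\gamma_1,\dots,\gamma_4)>1/2$, the right-hand side can be replaced by $C/n$. Here $c$ depends only on $m$, and $C$ does not depend on $n$ or $f$.*

Neither $\tilde g$ nor $\hat g$ depends on $s,p,r,M,A$ or $q$.

For $q=2$, every $\gamma_i$ has numerator larger than $s$ and denominator at most $2s+2\delta+1$. Hence Theorem 3 improves (1) by a power of $n$ throughout (4). The bound (1) requires $p\ge4$ or at least $s>(2\delta+1)/p$, and either condition implies (4).

Each of the five terms can be the unique minimum. For instance, with $m=2$ and $\delta=2$:

| $(s,p,q)$ | $(3,2,\infty)$ | $(1,2,2)$ | $(1,1,1)$ | $(1,2,\infty)$ | $(1,1,\infty)$ |
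|---|---|---|---|---|---|
| $\gamma_*$ | $1/2$ | $\gamma_1=1/3$ | $\gamma_2=2/7$ | $\gamma_3=4/13$ | $\gamma_4=1/5$ |

In the applications, $\mathcal D$ is the set of $f\in B^s_{p,r}(M)$ for which the density of $Z_1$ is bounded by a constant $B$. The minimax risk is
$$\mathcal R_n=\inf_{\bar g}\sup_{f\in\mathcal D}\mathbb E\|\bar g-g\|_{\mathbb L_q}^2,$$
where the infimum is over all estimators.

## 4 Application I: the density model

### 4.1 Upper bound

Here $Z_1$ has density $f$. We take $\zeta_k=\bar e_k$ and $\delta=0$.

**Proposition 1** *Under (4), the bounds of Theorem 3 hold uniformly over $\mathcal D$. The risk is $O(1/n)$ unless $m=2$, $p\ge2$ and $s+1/q\le1/4$. In that case,*
$$\gamma_*=\frac{4s+2/q}{4s+1}.$$

The parametric part overlaps with the root-$n$ results cited in Section 1.

### 4.2 Lower bound

**Proposition 2** *Assume (4), and let $M$ and $B$ be large enough. For every $q\in[1,\infty]$, $\liminf_n n^{2\gamma_*}\mathcal R_n>0$.*

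## 5 Application II: the deconvolution density model

### 5.1 Upper bound

Here $Z_1$ has density $f\star h$. For functions on the line, write $\mathcal Fv(t)=\int v(x)e^{-2\pi\mathrm itx}dx$. We assume that, for some $\delta>0$ and $c_h>0$,
$$|\mathcal Fh(t)|\ge c_h(1+|t|)^{-\delta},\qquad t\in\mathbb R.\tag{5}$$
Fix $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ on $[-T,T]$, and take
$$\zeta_k(z)=\int\frac{\mathcal F\chi(t+k)}{\mathcal Fh(-t)}e^{2\pi\mathrm itz}dt.$$

**Proposition 3** *Under (4) and (5), the bounds of Theorem 3 hold uniformly over $\mathcal D$.*

If $h\le B$, as Chesneau and Navarro (n.d.) assume, then $\mathcal D=B^s_{p,r}(M)$.

### 5.2 Lower bound

We now suppose that $h$ is $\lceil\delta\rceil$ times continuously differentiable outside a compact set $\mathcal K$, and that
$$|\mathcal Fh(t)|\le C(1+|t|)^{-\delta}\ \text{ on }\mathbb R,\qquad|h^{(i)}|\le Ch\ \text{ outside }\mathcal K,\quad1\le i\le\lceil\delta\rceil.\tag{6}$$
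The Laplace density ($\delta=2$) and the gamma density of shape $\delta$ satisfy (5) and (6).

**Proposition 4** *Assume (4) and (6), and let $M$ and $B$ be large enough. For every $q\in[1,\infty]$, $\liminf_n n^{2\gamma_*}\mathcal R_n>0$.*

When Propositions 3 and 4 both apply, $\gamma_*$ is therefore the minimax exponent. For $m=2$ and $p\ge2$ it equals
$$\min\Big(\frac12,\ \frac s{s+\delta},\ \frac{4s+2/q}{4s+4\delta+1}\Big).$$
At $q=\infty$, the last term is the exponent known for $\int f^2$; see Bickel and Ritov (1988) and Butucea (2007).

## Conclusion and perspectives

Under the conditions above, the minimax exponent for convolutions is now identified in every $\mathbb L_q$ norm, and two adaptive estimators attain it. We have not determined the exact logarithmic factors outside the interior of the parametric zone. Our estimators also use exponentially many tests, and we do not know whether a polynomial-time procedure attains all five regimes.

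## 6 Proofs

Below, $C$ and $c$ denote positive constants that may change from line to line, and $1/0=\infty$.

**Proof of Theorem 1.** Let $(X,\nu)$ be $\mathbb G$, or $\mathbb G^*$ for the Fourier version. By Parseval's identity we may regard $H$ as $\mathbb L_2(\nu)$. In this proof $\|\cdot\|_t$ is the norm of $\mathbb L_t(\nu)$.

*Slices.* Let $\mathcal A$ be the symmetric convex hull of $0$ and the functions $\phi/(\sqrt L\|\phi\|_2)$, $\phi\in\Phi_L\setminus\{0\}$. Then $\|v\|_\Phi=\max_{\phi\in\mathcal A}\langle v,\phi\rangle$. Every $\phi\in\mathcal A$ satisfies $\|\phi\|_2\le1$ and $\|\phi\|_\infty\le\sqrt Q$. The Gaussian width of $\mathcal A$ is at most
$$\sum_L\sqrt{2\ln(2e^{L\ell^3})/L}\preceq1.$$
By Sudakov's inequality, for every $\varepsilon\le1$ the set $\mathcal A$ has an $\varepsilon$-net in $\mathbb L_2(\nu)$ of log-cardinality $\preceq\varepsilon^{-2}$.

Let $\Pi_\beta$ be the projection of $\mathbb C$ onto the centered disc of radius $\beta$, and let $S_\beta=\Pi_{2\beta}-\Pi_\beta$. Put $\beta_0=(nQ)^{-1/2}$ and $J=\lceil\log_2(Q\sqrt n)\rceil\preceq1$. Let $\beta$ run through the values $2^i\beta_0$, $0\le i<J$. For $\phi\in\mathcal A$,
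$$\phi=\Pi_{\beta_0}\phi+\sum_\beta S_\beta\phi,\qquad\|\Pi_{\beta_0}\phi\|_2\le n^{-1/2},\qquad|S_\beta\phi|\le\beta\mathbf 1_{\{|\phi|>\beta\}}.\tag{7}$$
The set $\mathcal A'$ of all slices $S_\beta\phi$ lies in the unit ball. Since $S_\beta$ is $2$-Lipschitz, $\mathcal A'$ has $2^{-i}$-nets $\mathcal N_i$ with $\ln\operatorname{Card}\mathcal N_i\preceq4^i$ and $\mathcal N_0=\{0\}$.

*A confidence set.* For $1\le i\le i_1=\lceil\log_2\sqrt n\rceil$, let $\mathcal L_i$ be the set of elements of $\mathcal N_i-\mathcal N_{i-1}$ of norm at most $3\cdot2^{-i}$. Put
$$L_i=2\ell^3+\ln(1+\operatorname{Card}\mathcal L_i)\preceq4^i.$$
For $\psi\in\mathcal L_i$, let $E_i(\psi)$ be $E(\psi,L_i)$ rounded down to a multiple of $\eta2^{-i}$. Define
$$\mathcal C=\Big\{v:\ \|v\|_2\le\eta\sqrt n,\ \ |\langle v,\psi\rangle-E_i(\psi)|\le4\eta\sqrt{L_i}\,2^{-i}\ \text{ for all }i\le i_1,\ \psi\in\mathcal L_i\Big\}.$$
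By (2), $\mathbb P(\Omega_0\cap\{x\notin\mathcal C\})\le3i_1e^{-2\ell^3}\le e^{-\ell^3}$. Our estimator will be a function of $\mathcal C$. The rounding makes it countably valued and measurable.

Each element of $\mathcal A'$ is a sum of one element from each $\mathcal L_i$ and a remainder of norm at most $n^{-1/2}$. Hence, for $v,v'\in\mathcal C$,
$$\sup_{\psi\in\mathcal A'}|\langle v-v',\psi\rangle|\le\tau:=2\eta+8\eta\sum_{i\le i_1}\sqrt{L_i}\,2^{-i}\preceq\eta.\tag{8}$$
By (7), we also have $\|v-v'\|_\Phi\le J\tau+2\eta$.

*Duality.* If $\mathcal C$ is empty, put $\hat x=0$. Otherwise choose $v_0\in\mathcal C$ and set
$$\rho_t=\inf_{v\in\mathcal C}\|v\|_t,\qquad\mathcal B=\{z:\|z\|_t\le J\rho_t\text{ for all }t\in[1,\infty]\}.$$
Let $\hat x$ minimize $\|v_0-z\|_\Phi$ over the compact convex set $\mathcal B$. Then $\|\hat x\|_2\le J\eta\sqrt n$.

Fix $\phi\in\mathcal A$. For each $\beta$ with $\mu=\nu(|\phi|>\beta)>0$, put
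$$b=\inf_t\rho_t\mu^{-1/t},\qquad z_\beta=b\,\frac{\phi}{|\phi|}\mathbf 1_{\{|\phi|>\beta\}}.$$
If $\mu=0$, put $z_\beta=0$. Then $\|z_\beta\|_t\le\rho_t$ for all $t$, so $z=\sum_\beta z_\beta\in\mathcal B$.

By (7), (8) and Hölder's inequality, $\langle v_0,S_\beta\phi\rangle\le\tau+\beta\mu^{1-1/t}\|v\|_t$ for every $v\in\mathcal C$ and every $t$. Taking the infimum gives
$$\langle v_0,S_\beta\phi\rangle\le\tau+\beta\mu b\le\tau+\langle z_\beta,\phi\rangle.$$
Summing over $\beta$, we get $\langle v_0-z,\phi\rangle\le J\tau+\eta$. The minimax theorem now yields
$$\|v_0-\hat x\|_\Phi=\max_{\phi\in\mathcal A}\min_{z\in\mathcal B}\langle v_0-z,\phi\rangle\le J\tau+\eta.$$
If $x\in\mathcal C$, it follows that $\|\hat x-x\|_\Phi\le2J\tau+3\eta$ and $\|\hat x\|_t\le J\|x\|_t$ for all $t$. □

**Proof of Theorem 2.** Let $U$ be $\mathcal F$ or $\mathcal F^{-1}$. It is an isometry from $\mathbb L_2(X,\nu)$ onto $\mathbb L_2(X',\nu')$, where $\{X,X'\}=\{\mathbb G,\mathbb G^*\}$, and its kernel $k(x,x')$ has modulus one. We call the $4Q$ functions $\pm k(x,\cdot)$, $\pm\mathrm ik(x,\cdot)$ *atoms*.

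For each of the $Q$ positive values $\mu$ taken by $\nu'$, define the norm
$$N_\mu(z)=\mu^{-1/2}\max_{\nu'(E)=\mu}\int_E|z|\,d\nu'\le\min\big(\|z\|_2,\sqrt\mu\,\|z\|_\infty\big).$$
For each $z$ there is a function $\phi_{z,\mu}$, of modulus $\mu^{-1/2}\mathbf 1_E$ with $\nu'(E)=\mu$, such that $\langle z,\phi_{z,\mu}\rangle=N_\mu(z)$. It satisfies $\|\phi_{z,\mu}\|_2=1$ and $|\langle\cdot,\phi_{z,\mu}\rangle|\le N_\mu(\cdot)$.

Let $\Psi_L$ consist of the $\phi_{z,\mu}$, regarded as elements of $H$, for both choices of $U$, all $\mu$ and all averages $z$ of $L$ atoms. Add all $e_k$ and $\mathrm ie_k$ to $\Psi_1$. The cardinality bound and the first inequality follow.

For the other two inequalities, normalize $\|v\|_\Psi=1$, so that $\|v\|_2\le\sqrt{2Q}$. Let $y=v$ if $U=\mathcal F$, and $y=\mathcal Fv$ otherwise. Put $b=\|y\|_t^t\,\mu^{1-t/2}$. We claim that
$$N_\mu(Uy)\preceq\sqrt b.\tag{9}$$
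This is clear if $b\ge Q$. Otherwise write $y=y_1+y_2$ with $y_1=y\mathbf 1_{\{|y|\le\sqrt\mu\}}$. Then
$$\|y_1\|_2\le\sqrt b,\qquad\|y_2\|_1\le b/\sqrt\mu.$$
If $b\le1$, this gives $N_\mu(Uy)\le\sqrt b+b\le2\sqrt b$.

If $1<b<Q$, choose a power of two $L\in[b,2b]$. Separating real and imaginary parts, we can write $Uy_2=\beta\,\mathbb Ea$, where $a$ is a random atom and $0\le\beta\le2b/\sqrt\mu$. By Hoeffding's inequality and a union bound over $X'$, some average $z$ of $L$ atoms satisfies $\|\mathbb Ea-z\|_\infty\le C\sqrt{\ln(2Q)/L}$. Hence $N_\mu(Uy-\beta z)\preceq\sqrt b$, and
$$N_\mu(Uy)\le\langle Uy,\phi_{z,\mu}\rangle+2N_\mu(Uy-\beta z)\le\sqrt L+2N_\mu(Uy-\beta z)\preceq\sqrt b.$$
This proves (9).

Let $d_i$ be the $i$-th largest value of $|Uy|$, and let $\mu_0$ be the mass of a point of $X'$. With $\mu=i\mu_0$, (9) gives $\mu_0d_i^{4/t}\preceq\|y\|_t^2/i$. Summing over $i\le Q$, we obtain $\|Uy\|_{4/t}\preceq\|y\|_t^{t/2}$. □

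The next lemma justifies the construction in Section 3.

**Lemma 1** *Assume (3). Then $F$ is accessible at level $\ell\sigma$, on the whole sample space, from any one subsample. Moreover, there is an absolute constant $c_0$ with the following property. Conditionally on any first subsample for which the conclusion of Theorem 1 holds in Step 1,*

- *$u$ is accessible at level $\ell^{c_0}\sigma$ on the whole sample space;*
- *$w$ is accessible at level $\ell^{c_0}\sigma^2$ on an event of probability at least $1-e^{-\ell^3}$.*

**Proof of Lemma 1.** Let $X_i=\sum_{k\in I_j}\zeta_k(Z_i)e_k\in H$. By (3),
$$\mathbb EX_i=F,\qquad[X_i]_\infty\le AN^\delta,\qquad\mathbb E\langle X_i,\phi\rangle^2\le A^2N^{2\delta}\|\phi\|_2^2.$$
In particular $\|F\|_2\le AN^\delta=A\sigma\sqrt n$.

Estimate $\langle F,\phi\rangle$ by the median of the means of $\langle X_i,\phi\rangle$ over $\lceil8L\rceil$ groups of equal size, or by $0$ if $\lceil8L\rceil>n'$. The error exceeds $CA\sigma\sqrt L\|\phi\|_2$ with probability at most $e^{-L}$ (see Lugosi and Mendelson 2019). This proves the claim for $F$. Subtracting $\langle\tilde F,\phi\rangle$ proves it for $u$, since $\|u\|_2\preceq\sigma\sqrt n$.

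By Theorem 2, $[u]_\infty\preceq\sigma$. Thus $\|w\|_2\le[u]_\infty\|u\|_2\preceq\sigma^2\sqrt n$. Let $\bar u$ be the mean of $X_i-\tilde F$ over the second subsample. By Hoeffding's inequality, $[\bar u]_\infty\le[u]_\infty+\ell^2\sigma$ outside an event of probability at most $4Qe^{-c\ell^4}$.

Let $E(\phi,L)$ be the above estimate, computed from the third subsample, of
$$\langle u,\bar u^*\star\phi\rangle=\langle u\star\bar u,\phi\rangle.$$
With conditional probability at least $1-e^{-L}$, its error is at most $\ell\sigma\sqrt L\,[\bar u]_\infty\|\phi\|_2$.

It remains to control
$$u\star\bar u-w=\frac1{n'}\sum_iW_i,\qquad W_i=u\star(X_i-F),$$
where the sum is over the second subsample. The $W_i$ are independent and centered, with
$$\|W_i\|_2^2\preceq N^{4\delta},\qquad\sum_i\mathbb E\langle W_i,\phi\rangle^2\le nA^2N^{2\delta}[u]_\infty^2\|\phi\|_2^2\preceq N^{4\delta}\|\phi\|_2^2.$$

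We use the following consequence of the matrix Chernoff bound (Tropp 2012, Theorem 1.1). Suppose that independent positive semidefinite $d\times d$ matrices have norms at most $b$, and that their expected sum has norm at most $b$. Then, for $t\ge e^2$, their sum has norm larger than $tb$ with probability at most $de^{-t}$.

Apply this to $W_i\otimes W_i$, with $d=2Q$ and $t=\ell^4$. We obtain an event $\Omega_0$, of probability at least $1-e^{-\ell^3}$, on which $[\bar u]_\infty\preceq\sigma$ and
$$\sum_i\langle W_i,\phi\rangle^2\preceq N^{4\delta}\|\phi\|_2^2\quad\text{for all }\phi\in H.$$

Fix $\phi$ and let $\xi_i=\langle W_i,\phi\rangle$. Since $e^{x-x^2/2}\le1+x+x^2/2$ on $\mathbb R$, for every real $\lambda$,
$$\mathbb E\exp\Big(\lambda\sum\xi_i-\frac{\lambda^2}2\sum(\xi_i^2+\mathbb E\xi_i^2)\Big)\le1.$$
Markov's inequality gives the self-normalized bound (cf. Bercu and Touati 2008)
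$$\mathbb P\Big(\Big|\sum\xi_i\Big|>\sqrt{2bL},\ \ \sum(\xi_i^2+\mathbb E\xi_i^2)\le b\Big)\le2e^{-L}.$$
So on $\Omega_0$, outside an event of probability at most $2e^{-L}$, we have $|\langle u\star\bar u-w,\phi\rangle|\preceq\sigma^2\sqrt L\|\phi\|_2$. This proves (2) for $w$. All powers of $\ell$ in this proof are absolute. □

**Lemma 2** *Assume (3) and fix $j_0<j\le j_1$. For $p\in[1,2]$, $q\in[1,\infty]$ and $\gamma\in[0,1/2]$, put $\alpha=1-1/p$ and*
$$\lambda_2=\gamma,\qquad\lambda_3=\frac12-\frac1q+\alpha\gamma,\qquad\lambda_4=\gamma+\frac{1-2\gamma}p-\frac1q,$$
$$\lambda=\max(\lambda_2,\lambda_3,\lambda_4),\qquad\kappa=\big(\lambda-(m-1)\alpha\big)_+.$$
*Let $G$ be $\tilde F^{\star m}$ if $q\le2$, or $\hat G_j$ if $q\ge2$. With probability at least $1-4e^{-\ell^3}$, for all such $p,q,\gamma$,*
$$\|G-F^{\star m}\|_q\preceq\sigma^{2\gamma}\|F\|_p^{m-2\gamma}N^\kappa.$$

**Proof of Lemma 2.** We work on the event where the conclusions of Theorem 1 hold in all three steps. By Lemma 1 it has the stated probability. Dividing $F,\tilde F,u,\hat u$ by $\sigma$, and $w,\hat w$ by $\sigma^2$, we may take $\sigma=1$. Let $R=\|F\|_p$. If $R=0$, all these functions vanish, so assume that $R>0$.

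*Preliminary bounds.* The norms $\|\tilde F\|_p$, $\|u\|_p$ and $\|\hat u\|_p$ are all $\preceq R$. Theorem 2 and the Hausdorff–Young inequality give
$$[u]_\infty\preceq1,\qquad[u]_{4/p}\preceq R^{p/2},\qquad[u]_{1/\alpha}+[\tilde F]_{1/\alpha}\preceq R.$$
By Hölder's inequality,
$$[u]_{1/\omega(b)}\preceq R^b,\qquad\omega(b)=\begin{cases}b/2,&0\le b\le p/2,\\ 1/2-b(1/2-\alpha),&p/2\le b\le1.\end{cases}\tag{10}$$

Consider the piece of index $i$ of $F$ or $\tilde F$, and call $K=Q2^{-i}$ its scale. Its support has measure at most $1/K$. By Markov's inequality its sup norm is $\preceq RK^{1/p}$, so its $\mathbb L_1$ norm is $\preceq RK^{-\alpha}$.

Let $V$ be a convolution of $m-1$ such pieces. Let $K$ now be the smallest of their scales, and put $a=(RK^{-\alpha})^{m-1}$. Then $\|V\|_1\preceq a$ and $\|V\|_\infty\preceq aK$. Therefore
$$\|V\|_t\preceq aK^{1-1/t}\quad(t\ge1),\qquad[V]_t\preceq aK^{1/t}\quad(t\ge2).\tag{11}$$
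If $\|v\|_p\preceq R$, Young's inequality, together with monotonicity of the norms for $t<p$, gives
$$\|V\star v\|_t\preceq aRK^{(1/p-1/t)_+},\qquad0<t\le\infty.\tag{12}$$
In two situations below we shall prove that
$$\|V\star v\|_q\preceq aR^{1-2\gamma}K^{\max(\lambda_2,\lambda_4)}.\tag{13}$$
Since $1\le K\le2N$, the right-hand side is $\preceq R^{m-2\gamma}N^\kappa$. The number of possible $V$ is $\preceq1$.

*The case $q\le2$.* We have
$$F^{\star m}-\tilde F^{\star m}=u\star\sum_{i=0}^{m-1}F^{\star i}\star\tilde F^{\star(m-1-i)},$$
so it suffices to prove (13) for $v=u$. Let $\gamma_0=1/2-p/4$. If $\gamma\ge\gamma_0$, then $\omega(1-2\gamma)=1/2-\gamma$. By (10) and (11),
$$\|V\star u\|_2\le[V]_{1/\gamma}\,[u]_{1/\omega(1-2\gamma)}\preceq aR^{1-2\gamma}K^\gamma,$$
which implies (13).

If $\gamma<\gamma_0$, let $\vartheta=\gamma/\gamma_0$ and define $t\in(0,2]$ by $1/q=\vartheta/2+(1-\vartheta)/t$. Use $\|\cdot\|_q\le\|\cdot\|_2^\vartheta\|\cdot\|_t^{1-\vartheta}$, the last display at $\gamma_0$, and (12). Since $(1-\vartheta)/p+\vartheta/2=(1-2\gamma)/p$, this gives (13).

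*The case $q\ge2$.* Put $v=\hat u-u$ and $z=\hat w-w$. Then
$$\hat G_j-F^{\star m}=m\tilde F^{\star(m-1)}\star v+\binom m2\tilde F^{\star(m-2)}\star z-\sum_{l=3}^m\binom ml\tilde F^{\star(m-l)}\star u^{\star l}.$$
If $\mathcal Fy$ is supported on at most $K$ points, the Hausdorff–Young and Hölder inequalities give
$$\|y\|_q\le K^{(1-1/q-1/t)_+}[y]_t,\qquad0<t\le\infty.\tag{14}$$

(a) *The linear term.* By Step 2, $\|V\star v\|_\infty\preceq\|V\|_2\preceq a\sqrt K$ for every convolution $V$ of $m-1$ pieces of $\tilde F$. This gives (13) for $\gamma=1/2$. For $\gamma<1/2$, (13) follows from this bound, (12) and the inequality $\|y\|_q\le\|y\|_\infty^{2\gamma}\|y\|_{q(1-2\gamma)}^{1-2\gamma}$.

(b) *The terms with $l\ge3$.* Apply (10) with $b=1-2\gamma/3$ to three factors $u$, and the bound on $[\,\cdot\,]_{1/\alpha}$ to the other factors. This gives
$$[\tilde F^{\star(m-l)}\star u^{\star l}]_t\preceq R^{m-2\gamma},\qquad1/t=(m-3)\alpha+3\omega(b).$$
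If $b\le p/2$, then $1/t\ge3/2-\gamma\ge1$. Otherwise $1-1/q-1/t=\lambda_4-(m-1)\alpha$. In both cases, (14) with $K=Q$ gives the required bound.

(c) *The quadratic term.* We have $\tilde F^{\star(m-2)}\star z=\sum_Sa_S\,\chi_S\star z$. Fix the rank set $S$ of index $i$, and now put $K=2^i$ and $y=\chi_S\star z$. Then $\operatorname{Card}S\le K$, $[\chi_S]_\infty\le1$ and $a_S\preceq(RK^{-\alpha})^{m-2}$. It is thus enough to show that
$$\|y\|_q\preceq R^{2-2\gamma}K^{(\lambda-\alpha)_+}.\tag{15}$$
Step 3 gives $\|z\|_\Phi\preceq1$ and $[z]_t\preceq[u]_{2t}^2$ for $t\ge1$. From the choice of tests and (10),
$$\|y\|_\Psi\preceq1,\qquad\|y\|_\infty\preceq\sqrt K,\qquad[y]_{1/(2\omega(b))}\preceq R^{2b}\quad(0\le b\le1).\tag{16}$$

If $1-\gamma\ge p/2$, take $b=1-\gamma$. Then $1-1/q-2\omega(b)=\lambda_4-\alpha$, and (15) follows from (14).

Otherwise $1/2\le1-\gamma<p/2$. Put $\rho(b)=1/2-\alpha b$, and consider the two bounds
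$$\|y\|_{1/\rho(b)}\preceq R^{2b},\qquad\|y\|_\infty\preceq R^{2b}K^{\rho(b)}.\tag{17}$$
Both hold at $b=p/2$ by (14), because $[y]_{2/p}\preceq R^p$ and $\rho(p/2)=1-p/2$. The second holds at $b=0$ by (16). The first holds at $b=1/2$, because Theorem 2 with $t=2/p$ gives
$$\|y\|_{2p}\preceq[y]_{2/p}^{1/p}\preceq R.$$
As $\rho$ is affine, interpolation yields (17) at $b=1-\gamma$. Hence
$$\|y\|_q\preceq R^{2-2\gamma}K^{(\rho(1-\gamma)-1/q)_+}.$$
Since $\rho(1-\gamma)-1/q=\lambda_3-\alpha$, this proves (15). □

**Proof of Theorem 3.** As $f$ has compact support, we may replace $p$ by $\min(p,2)$, at the cost of changing $M$.

Let $j\ge1$, $N=2^j$ and $D_j=\sum_{k\in I_j}e_k$. We have $|D_j(x)|\le C\min(N,1/|x|)$ for $|x|\le1/2$. So every translate of $|D_j|$ has mean at most $Cj$, both on the circle and on $\mathbb G$.

By Jackson's theorem, there is a trigonometric polynomial $P$ of degree less than $N/2$ with $\|f-P\|_{\mathbb L_p}\le CN^{-s}$ on the circle. The function $F_j$ is the restriction of $D_j\star(f-P)$ to $\mathbb G$, and $\mathcal I_j$ has kernel $D_j(x-y)$. Schur's test therefore gives
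$$\|F_j\|_p\le CjN^{-s},\qquad\|\mathcal I_jv\|_{\mathbb L_q}\le Cj\|v\|_q.\tag{18}$$
The component of $g$ on $I_j$ is $\mathcal I_j(F_j^{\star m})$. For $j_0<j\le j_1$, that of $\tilde g$ is $\mathcal I_j(\tilde F_j^{\star m})$.

With $\kappa$ as in Lemma 2, let $\Delta(\gamma)=ms-2\gamma(s+\delta)-\kappa$. If $d_i$ denotes the denominator in the definition of $\gamma_i$, then
$$\Delta(\gamma)=\min_{1\le i\le4}d_i(\gamma_i-\gamma).$$
Thus $\Delta(\gamma_*)\ge0$, and $\Delta(1/2)>0$ when all $\gamma_i>1/2$.

*High frequencies.* By (18) and the Hausdorff–Young and Hölder inequalities,
$$\sum_{k\in I_j}|\theta_k|^m\le Cj^mN^{-ms+(1-m\alpha)_+}.$$
The exponent of $N$ is negative, since $s>0$ and $s+\alpha>1/2$. So $g$ is uniformly bounded, and the blocks $j>j_1$ contribute $o(1/n)$ in sup norm.

*Middle frequencies.* By Lemma 2 and (18), outside an event of probability at most $4j_1e^{-\ell^3}$, the blocks $j_0<j\le j_1$ contribute at most
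$$C\ell^cn^{-\gamma_*}\sum_{j_0<j\le j_1}2^{-j\Delta(\gamma_*)}$$
to the $\mathbb L_q$ error. This is at most $C\ell^{c+2}n^{-\gamma_*}$. It is $o(n^{-1/2})$ when all $\gamma_i>1/2$, because $2^{j_0}$ grows faster than every power of $\ell$.

By the deterministic bound in Theorem 1, the estimators are always bounded by $e^{C\ell^2}$. The exceptional event therefore contributes $o(1/n)$ to the risk.

*Low frequencies.* Note that $2^{j_0}=n^{o(1)}$. Expand $Y_k^m$ about $\theta_k$ and use $\mathbb E|Y_k-\theta_k|^4\le C2^{4j\delta}n^{-2}$ for $k\in I_j$. The error on the low frequencies is then
$$m\sum_{j\le j_0}S_j+\mathcal E,\qquad S_j=\sum_{k\in I_j}\theta_k^{m-1}(Y_k-\theta_k)e_k,\qquad\mathbb E\|\mathcal E\|_\infty^2\le n^{-2+o(1)}.$$
At each point, $S_j$ is a mean of $n$ i.i.d. centered variables bounded by $CN^{1+\delta}$. By (3) and (18), their standard deviation is at most
$$AN^\delta[F_j]_{2m-2}^{m-1}\le Cj^{m-1}N^{\delta-(m-1)s+(1/2-(m-1)\alpha)_+}\le Cj^{m-1}N^{-\Delta(1/2)}.$$
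The sup norm of $S_j$ is at most twice its maximum modulus over $16N$ equispaced points. Bernstein's inequality and a union bound give
$$\big(\mathbb E\|S_j\|_\infty^2\big)^{1/2}\le Cj^m2^{-j\Delta(1/2)}n^{-1/2}+n^{-1+o(1)}.$$
The sum of these bounds over $j\le j_0$ is $O(n^{-1/2})$ if $\Delta(1/2)>0$, and $O(\ell^cn^{-1/2})$ if $\Delta(1/2)=0$. If $\Delta(1/2)<0$, then $\gamma_*<1/2$ and the sum is at most $n^{-1/2+o(1)}=o(n^{-\gamma_*})$.

Adding the three contributions completes the proof. □

**Proof of Proposition 1.** Parseval's identity gives (3) with $A=\max(1,\sqrt B)$. For $\delta=0$, the inequality $s+\alpha>1/2$ shows that $\gamma_1,\gamma_2,\gamma_4>1/2$. Moreover, $\gamma_3>1/2$ if and only if
$$(m-1)(s+\alpha)+1/q>(1+\alpha)/2.$$
This holds if $m\ge3$. It also holds if $p<2$, since then $s+\alpha\ge1$. For $m=2$ and $p\ge2$ it reads $s+1/q>1/4$, and in that model $\gamma_3=(4s+2/q)/(4s+1)$. □

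**Proof of Proposition 3.** By Fubini's theorem and Fourier inversion, $\mathbb E\zeta_k(Z_1)=\int f\chi\bar e_k=\theta_k$. Since $\mathcal F\chi$ decays rapidly, (5) gives $|\zeta_k|\le C2^{j\delta}$ for $k\in I_j$.

Let $P=\sum_{k\in I_j}c_k\bar e_k$, and let $H^t$ denote the $\mathbb L_2$-Sobolev space of order $t$ on $\mathbb R$. By Plancherel's theorem and (5),
$$\mathbb E\Big|\sum c_k\zeta_k(Z_1)\Big|^2\le B\int\Big|\sum c_k\zeta_k\Big|^2\le C\|\chi P\|_{H^\delta}^2\le C2^{2j\delta}\sum|c_k|^2.$$
The last step follows from Leibniz's rule for integer orders, and by interpolation for the others. Hence (3) holds. □

For the lower bounds, fix a $C^\infty$ density $f_0$ supported in $[-T,T]$ and positive on $(-T,T)$. In the density model, $h$ stands for the Dirac mass at $0$.

**Lemma 3** *In the density model, or under (6), every bounded real function $v$ supported in $[-T/2,T/2]$ satisfies*
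$$\mathcal Q(v):=\int\frac{(v\star h)^2}{f_0\star h}\le C\|v\|_{H^{-\delta}}^2.$$

**Proof of Lemma 3.** The density model is immediate. Under (6), write $h=\sum_lh_l$, using a partition of unity by equispaced translates of a smooth nonnegative function supported in an interval of length $T/4$. Let $\mu_l=\int h_l$, and discard the terms with $\mu_l=0$.

On the support of $v\star h_l$ we have $f_0\star h_l\ge\mu_l\min_{|x|\le3T/4}f_0(x)$. By the Cauchy–Schwarz inequality,
$$\mathcal Q(v)\le\sum_l\int\frac{(v\star h_l)^2}{f_0\star h_l}\le C\int|\mathcal Fv|^2\sum_l\frac{|\mathcal Fh_l|^2}{\mu_l}.$$

Finitely many of the intervals meet $\mathcal K$. For those, $\mathcal Fh_l$ is the convolution of $\mathcal Fh$ with a rapidly decaying function, so it is $O((1+|t|)^{-\delta})$. On each of the other intervals, $|h'|\le Ch$ and Gronwall's lemma give $\sup h\le C\mu_l$. Integration by parts and (6) then give $|\mathcal Fh_l(t)|\le C\mu_l(1+|t|)^{-\delta}$, uniformly in $l$. Since $\sum\mu_l=1$, the lemma follows. □

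**Proof of Propositions 2 and 4.** Take $M\ge2\|f_0\|_{B^s_{p,r}}$ and $B\ge2\sup f_0$. We use two standard reductions (Tsybakov 2009, Chapter 2).

- If the law of the sample under one density and a mixture of such laws have bounded $\chi^2$ divergence, and the target of the first is at distance at least $\rho$ from every target in the mixture, then $\mathcal R_n\ge c\rho^2$.
- If neighboring vertices of a hypercube give sample laws with bounded $\chi^2$ divergence, every estimator of the vertex has maximal expected Hamming error at least a constant times the dimension (Assouad's lemma).

*Perturbations.* Fix an integer $d>ms+m+\delta+1$. Let $\varphi\ge0$ be smooth, even, nonzero and supported in $(-1/(2m),1/(2m))$. Put $\psi=\varphi^{(d)}$. Then $\mathcal F\psi(1)\ne0$, and $\psi^{\star m}$ is nonzero and supported in $(-1/2,1/2)$.

For a large integer $N$, let $D=\lfloor TN/20\rfloor$ and $\psi_i=\psi(N\cdot-i)$ for $0\le i\le7D$. These functions have disjoint supports in $[-T/2,T/2]$, and
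$$\psi_{i_1}\star\dots\star\psi_{i_m}=N^{1-m}\psi^{\star m}(N\cdot-i_1-\dots-i_m).\tag{19}$$
We call $\{x:|Nx-i|<1/2\}$ the *cell* $i$.

For $v=\sum c_i\psi_i$ with real coefficients,
$$\|v\|_{B^s_{p,r}}\le CN^s\|v\|_{\mathbb L_p},\qquad\mathcal Q(v)\le CN^{-2\delta-1}\sum c_i^2,\qquad\|f_0\star v\|_\infty\le CN^{-d}\max|c_i|.\tag{20}$$
The first bound follows by interpolation between $\mathbb L_p$ and the Sobolev space $W^d_p$. For the others, note that $v$ is $N^{-d}$ times the $d$-th derivative of $\sum c_i\varphi(N\cdot-i)$. The second then follows from Lemma 3 and interpolation between $\mathbb L_2$ and $H^{-d}$, and the third from integration by parts.

Every perturbation $v$ used below has $\max|c_i|\le\varepsilon$ and $\|v\|_{\mathbb L_p}\le C\varepsilon N^{-s}$, where $\varepsilon$ is a small constant. Hence $f_0+v\in\mathcal D$ and $f_0+v\ge f_0/2$. Moreover, uniformly on $[-1/2,1/2]$,
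$$(f_0+v)^{\star m}=f_0^{\star m}+v^{\star m}+O(N^{-d}).$$
For the exponent $\gamma_i$ we take $N\asymp n^{1/d_i}$, where $d_i$ is the denominator of $\gamma_i$. By the choice of $d$, the remainder is then $o(n^{-\gamma_i})$.

If $p\ge2$, then $\gamma_4\ge\gamma_1$ and $\gamma_2\ge\min(\gamma_1,1/2)$. If in addition $m\ge3$, then $\gamma_3\ge\min(\gamma_1,1/2)$. The following five cases therefore suffice.

*The exponent $1/2$.* Keep $N$ fixed, and compare $f_0$ with $f_0+n^{-1/2}\psi_0$. The $\chi^2$ divergence of the sample laws is bounded. The targets differ by $mn^{-1/2}f_0^{\star(m-1)}\star\psi_0+O(1/n)$. This convolution is nonzero, because its Fourier transform is a product of nonzero entire functions.

*The exponent $\gamma_1$.* Compare $f_0$ with $f_0+v$, where $v=\varepsilon N^{-s}\sum_{i=1}^D\psi_i$. By (20), $n\mathcal Q(v)\le C$. Moreover,
$$\|v^{\star m}\|_{\mathbb L_q}\ge|\mathcal Fv(N)|^m=\big(\varepsilon N^{-s-1}D\,|\mathcal F\psi(1)|\big)^m\asymp n^{-\gamma_1}.$$

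*The exponent $\gamma_4$, for $p<2$.* Let $v_0=\varepsilon N^{1/p-s}\psi_0$, which is admissible since $s\ge1/p$. Compare $f_0$ with $f_0+v_0$. We have $n\mathcal Q(v_0)\le C$ and, by (19),
$$\|v_0^{\star m}\|_{\mathbb L_q}\asymp N^{-(ms+m\alpha-1+1/q)}\asymp n^{-\gamma_4}.$$

*The exponent $\gamma_2$, for $p<2$.* With the same formula for $v_0$, take
$$v=v_0+\varepsilon N^{-s}\sum_{i=1}^D\xi_i\psi_{6D+i},\qquad\xi\in\{-1,1\}^D.$$
By (20), changing one sign gives a $\chi^2$ divergence $O(1/n)$ per observation. By (19), on the cell $6D+i$,
$$v^{\star m}=m\varepsilon^mN^{-ms-(m-1)\alpha}\,\xi_i\,\psi^{\star m}(N\cdot-6D-i).$$
Assouad's lemma bounds the maximal expected $\mathbb L_1$ error on $[-1/2,1/2]$ below by $cN^{-ms-(m-1)\alpha}\asymp n^{-\gamma_2}$. The $\mathbb L_q$ error is at least as large.

*The exponent $\gamma_3$, for $p<2$ or $m=2$.* We use a random-sign mixture, as in the lower bounds for quadratic functionals, with the signs arranged in mirror pairs. If $p<2$, let $\varpi=N^{-1/2}$ and define $v_0$ as above. If $p\ge2$ and $m=2$, let $\varpi=1$ and $v_0=0$.

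Let $\xi_1,\dots,\xi_D$ be independent, equal to $\pm1$ with probability $\varpi/2$ each, and to $0$ otherwise. Put
$$a=\varepsilon N^{-s}\varpi^{-1/p},\qquad v_i=a(\psi_{6D+i}+\psi_{6D-i}),\qquad f_1=f_0+v_0,\qquad f_\xi=f_1+\sum_{i=1}^D\xi_iv_i.$$
Define the $D\times D$ matrix
$$\Gamma_{ik}=n\int\frac{(v_i\star h)(v_k\star h)}{f_1\star h}.$$
By (20) and the choice of $N$, its operator norm satisfies
$$\|\Gamma\|\le Cna^2N^{-2\delta-1}\le\frac{C\varepsilon^2}{\varpi\sqrt N}\le1.$$

Let $\Lambda_\xi$ be the likelihood ratio of the sample under $f_\xi$ with respect to $f_1$. Then
$$\mathbb E_{f_1}\Lambda_\xi\Lambda_{\xi'}=(1+\xi^\top\Gamma\xi'/n)^n\le\exp(\xi^\top\Gamma\xi').$$
The average of the last expression over an independent copy $\xi'$ is at most $e^{\Xi(\xi)}$, where
$$\Xi(\xi)=\varpi\sum_i\big(\cosh(\Gamma\xi)_i-1\big).$$
We have
$$\mathbb E\cosh(\Gamma\xi)_i=\prod_k\big(1+\varpi(\cosh\Gamma_{ik}-1)\big)\le\exp(\varpi\|\Gamma\|^2).$$
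Hence $\mathbb E\,\Xi\le2D\varpi^2\|\Gamma\|^2\le1/4$ for small $\varepsilon$. Since $\Xi\ge0$ and $\varpi D\to\infty$, the event
$$\mathcal G=\Big\{\Xi(\xi)\le1,\ \ \varpi D/2\le\sum\xi_i^2\le2\varpi D\Big\}$$
has probability at least $1/2$ for large $n$. On $\mathcal G$ we have $\|\sum\xi_iv_i\|_{\mathbb L_p}\le C\varepsilon N^{-s}$, so $f_\xi\in\mathcal D$. The mixture obtained by conditioning $\xi$ on $\mathcal G$ has a likelihood ratio with second moment at most $4e$.

Finally, consider the cell $12D$, on which $v_0^{\star m}$ vanishes. The only way to write $12D$ as a sum of the indices in use is to take a mirror pair $6D\pm i$ together with $m-2$ zeros. So, on this cell,
$$\Big(v_0+\sum\xi_iv_i\Big)^{\star m}=m(m-1)\big(\varepsilon N^{1/p-s}\big)^{m-2}a^2N^{1-m}\Big(\sum\xi_i^2\Big)\psi^{\star m}(N\cdot-12D).$$
In both cases $a^2\varpi=\varepsilon^2N^{-2s+1/2-\alpha}$. For every $\xi\in\mathcal G$, it follows that
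$$\|f_\xi^{\star m}-f_1^{\star m}\|_{\mathbb L_q}\ge cN^{-(ms+(m-1)\alpha-1/2+1/q)}\asymp n^{-\gamma_3}.$$

Together, the five cases give $\mathcal R_n\ge cn^{-2\gamma_*}$ for all large $n$. □

## References

Bartl, D. and Mendelson, S. (2025). Uniform mean estimation via generic chaining. arXiv:2502.15116.

Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.*, 18, 1848–1869.

Bickel, P.J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 50, 381–393.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.*, 23, 11–29.

Butucea, C. (2007). Goodness-of-fit testing and quadratic functional estimation from indirect observations. *Ann. Statist.*, 35, 1907–1930.

Chesneau, C., Comte, F., Mabon, G. and Navarro, F. (2015). Estimation of convolution in the model with noise. *J. Nonparametr. Stat.*, 27, 286–315.

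Chesneau, C., Comte, F. and Navarro, F. (2013). Fast nonparametric estimation for convolutions of densities. *Canad. J. Statist.*, 41, 617–636.

Chesneau, C. and Navarro, F. (n.d.). On the mean integrated squared error of a plug-in estimator for convolutions. Manuscript.

Frees, E. (1994). Estimating densities of functions of observations. *J. Amer. Statist. Assoc.*, 89, 517–525.

Giné, E. and Mason, D.M. (2007). On local U-statistic processes and the estimation of densities of functions of several sample variables. *Ann. Statist.*, 35, 1105–1145.

Gowers, W.T. (2010). Decompositions, approximate structure, transference, and the Hahn–Banach theorem. *Bull. London Math. Soc.*, 42, 573–606.

Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. *Found. Comput. Math.*, 19, 1145–1190.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique, exposé V.

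Reingold, O., Trevisan, L., Tulsiani, M. and Vadhan, S. (2008). Dense subsets of pseudorandom sets. *Proc. 49th IEEE Symposium on Foundations of Computer Science*, 76–85.

Saavedra, A. and Cao, R. (2000). On the estimation of the marginal density of a moving average process. *Canad. J. Statist.*, 28, 799–815.

Schick, A. and Wefelmeyer, W. (2004). Root n consistent density estimators for sums of independent random variables. *J. Nonparametr. Stat.*, 16, 925–935.

Schick, A. and Wefelmeyer, W. (2007). Root n consistent density estimators of convolutions in weighted $\mathbb L_1$-norms. *J. Statist. Plann. Inference*, 137, 1765–1774.

Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 389–434.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Yatracos, Y.G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 13, 768–774.
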